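# Backoff Can Have Stable Throughput and Linear Steady-State Delay in Saturated Networks of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backoff protocol does not know the number $N$ of nodes, learns only the outcomes of its own transmissions, and starts afresh with every packet. For uniform contention windows, under the decoupling approximation, Bi and Zhang found that throughput stays bounded away from zero only at the price of power law access delay. We show that this price is not inherent in backoff. For saturated nodes on an ideal slotted collision channel with no retry limit, we construct one sequence $p(1),p(2),\dots$, independent of $N$, and let a packet of age $d$ transmit with probability $p(d)$. The analysis is exact. For every $N$ and every initial state, the throughput exceeds an absolute constant, and the delay has an exponential tail whose rate depends on $N$. For $N$ above an absolute constant, the network almost surely locks into a round robin in which every packet is delivered within $43200N$ slots. From a simultaneous start, locking takes $O(N^2\log^2N)$ slots with high probability. From an arbitrary state, our bound on the mean locking time is $\exp(O(N^3\log N))$. Finally, no backoff rule independent of $N$ can keep its steady-state delay below $(2-o(1))N$.

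## I. Introduction

Exponential backoff (EB) is popular because one fixed rule serves networks of every size. In the decoupled model of Bianchi [2], its saturation throughput tends to a positive limit as $N$ grows [3]. Its medium access delay, however, follows a power law [4], [5], so some nodes starve for long periods. Studies of the exact Markov chain show that EB can even fail to be positive recurrent [6], [7].

Bi and Zhang [1] asked whether another backoff function could combine stable throughput with finite delay moments. For counters drawn uniformly from increasing windows, and under decoupling, they answered no. Windows that grow at least exponentially give power law delay, and slower windows give vanishing throughput. This leaves three questions about backoff in general.

**Q1:** Is the tradeoff forced by the little that a backoff protocol knows, or only by the use of uniform windows?

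**Q2:** If it can be avoided, can the delay be $O(N)$, as under centralized scheduling?

**Q3:** Is there a cost that every backoff protocol must pay?

Earlier positive results use other traffic models or more information. With queues and random arrivals, superlinear polynomial backoff is stable for finitely many nodes [8], and constant expected delay is possible given a common clock or a bound on $N$ [9]. With saturated nodes, threshold ALOHA achieves mean age $O(N)$ when tuned to $N$ [10]. Several protocols converge to a periodic schedule [11]–[13]. They either preconfigure a period of at least $N$, or adapt it using information carried from packet to packet.

The known results for untuned, clockless rules point to a negative answer to Q2. When $N$ packets arrive at adversarial times, linear latency is impossible [14]. For rules in which the transmission probability depends only on age, the optimal expected latency is $\Theta(N\log N/\log\log N)$ [15]. In a saturated network, however, each packet arrives when its predecessor succeeds. The protocol therefore controls its own arrival times, and it can store information in them. We use this to obtain the following contributions.

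**C1:** One age-based rule has stable throughput and, for each $N$, exponentially decaying delay. This holds in the exact model, from every initial state.

**C2:** For all sufficiently large $N$, the same rule eventually gives every packet a delay of at most $43200N$. We know of no earlier rule in this class with $O(N)$ delay.

**C3:** Every backoff rule independent of $N$ has mean age at least $(1-o(1))N$, which is twice that of a centralized round robin.

Several ingredients are borrowed. Deliberate transmissions serve as busy signals in [16]. Transmission patterns that tolerate unknown shifts go back to [17], and our pattern is the Sidon set of [18]. Proving convergence by finding a path of positive probability into an absorbing schedule is a method used in [11].

Section II gives the model and Section III the results. Section IV constructs the rule. Sections V and VI analyze its steady state and its convergence. Section VII proves the lower bound, and Section VIII concludes. The Appendix treats the simultaneous start.

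## II. System Model and Preliminaries

### A. Backoff rules

There are $N$ continuously backlogged nodes. A slot is a success if exactly one node transmits in it, and a collision if two or more do. When a node succeeds in slot $t$, its next packet is *born* in slot $t$ and has *age* $d$ in slot $t+d$. There is no retry limit. The initial packets have arbitrary birth slots $t\le0$.

A *backoff rule* is a probability distribution on subsets of $\{1,2,\dots\}$ that does not depend on $N$. Each packet independently draws a set $\xi$ and transmits at the ages in $\xi$ until it succeeds. Every scheme in [1] has this form, because its counters can be drawn in advance.

A rule is *age-based* if each age $d$ belongs to $\xi$ independently, with probability $p(d)$. The vector of ages is then a Markov chain.

### B. Performance metrics

The *medium access delay* $X$ of a packet is its age at success. The *throughput* $S$ is the lower limit of the fraction of successful slots. The *mean age* $A$ is the lower limit of the age averaged over nodes and slots. A centralized round robin has $X=N$ and $A=(N+1)/2$.

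We count time in slots. If idle, successful and collided slots have different fixed positive lengths, as in [1], these quantities change by bounded factors.

### C. Lanes and frames

Put $M=2700$. The *lane* of a slot is its index modulo $M$, and the lane of a packet is that of its birth slot. *Frame* $f$ consists of slots $(f-1)M+1,\dots,fM$, so lane $0$ comes last in each frame. The nodes know neither lanes nor frames, and the analysis may place the time origin anywhere.

Let
$$\mathcal O=\{46i+(i^2\bmod 23):0\le i\le19\}\subset[0,890].$$
A sum of two elements determines $i+j$ and $i^2+j^2 \bmod 23$, hence the pair $\{i,j\}$ [18]. Such sums are less than $M$. The following therefore hold modulo $M$.

**(S1)** If $x,x',y\in\mathcal O$, $y\ne x'$ and $x+y-x'\in\mathcal O$, then $x=x'$.

**(S2)** Two distinct translates of $\mathcal O$ share at most one lane.

**(S3)** Lane $1800$ is not in $\mathcal O+\mathcal O-\mathcal O$. Also, $-x\notin\mathcal O$ for $x\in\mathcal O\setminus\{0\}$.

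## III. Main Results

**Theorem 1.** *There are an age-based rule and absolute constants $c>0$ and $K$ such that the following hold for every $N$ and every initial state.*

*(a) There is $T_N=\exp(O(N^3\log 2N))$ such that, at any time and given any history, each node succeeds within $T_N$ slots with probability at least $1/2$. Hence every packet born after time $0$ satisfies $\Pr(X>x)\le2^{1-x/T_N}$.*

*(b) Almost surely, $S\ge c$.*

*(c) If $N>K$, there is a random locking time, of mean at most $T_N$, after which every packet has $X<43200N$. Almost surely, all nodes have the same long-run throughput.*

**Theorem 2.** *Under the same rule, if $N>K$ and all initial packets are born in slot $0$, the locking time is $O(N^2\log^2N)$ with probability $1-O(1/N)$.*

**Theorem 3.** *Fix any backoff rule and any $\varepsilon>0$. For all sufficiently large $N$ and every initial state, $A\ge(1-\varepsilon)N$ almost surely. In particular, any bound that eventually holds for all ages is at least $2(1-\varepsilon)N-1$.*

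**Remark 1.** Our rule does not use uniform windows, so Theorem 1 is consistent with [1]. It is an existence result, and we have not optimized its constants.

## IV. Construction of the Backoff Rule

The waiting packets will all lie in lane $0$ and jam the lanes outside $\mathcal O$. By (S1), the transmissions of a packet that escape this jamming depend on its lane. The lane of a node's last success thus acts as a finite memory. One node uses that memory to operate four gates. Gate 1 serves a queue, gates 2 and 3 append nodes to it, and gate 4 starts a queue when there is none.

### A. Transmission probabilities

Name the nonzero elements of $\mathcal O$, in increasing order,
$$v,\quad s_1,x_1,h_1,r_1,\quad\dots,\quad s_4,x_4,h_4,r_4,\quad h_5,r_5,$$
and put $r_0=r_5$. Give each lane $x\in\mathcal O$ the following list $\Lambda(x)$.

| Lane $x$ | List $\Lambda(x)$ |
|---|---|
| $r_{i-1}$, for $i=1,4$ | $s_i,x_i,h_i,r_i$ |
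| $s_i$, for $i=1,4$ | $h_i,r_i$ |
| $r_{i-1}$, for $i=2,3$ | $s_i,h_i,r_i$ |
| $s_i$, for $i=2,3$ | $x_i,h_i,r_i$ |
| $x_i$, for $1\le i\le4$ | $h_i,x_{i+1},\dots,x_4,h_5,r_5$ |
| $h_i$, for $1\le i\le5$ | $r_i$ |
| $r_4$ | $h_5,0$ |
| $0$ and $v$ | empty |

Write an age as $d=(m-1)M+y$ with $1\le y\le M$. Call $m$ its *epoch* and $y\bmod M$ its *offset*. A packet with $m\ge2$ is an *adult*.

Let $G(m)$ be the largest power of two not exceeding $\max(4,m/256)$. Call $m$ *marked* if $m\bmod G(m)<4$. All $m<2048$ are marked. Put $q_m=(m+3)^{-1/2}$. The constant $K\ge64$, a multiple of $4$, is fixed in Section VI.

The probability $p(d)$ is zero except in the following cases.

**R1 (lists).** If $m=1$, transmit at every offset $y-x$ with $x\in\mathcal O$ and $y\in\Lambda(x)$.

**R2 (signals).** Transmit
- at offset $s_1$ if $m=2^j-2$ for some $j\ge3$;
- at offsets $s_2$ and $s_3$ if $m=4$;
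- at offset $s_4$ if $m$ is marked.

**R3 (requests).** Transmit
- at offset $x_1$ if $m=2^j-6$ for some $j\ge4$;
- at offset $x_2$ with probability $1/2$ if $m\not\equiv0\pmod4$;
- at offset $x_3$ with probability $q_m$ if $m$ is odd;
- at offset $x_4$ with probability $q_m$ if $m\equiv1\pmod 4$, and with probability $1/2$ if $m\equiv3\pmod4$.

**R4 (noise).** If $m\ge2$, transmit at each offset outside $\mathcal O$. The probability is $1$ if $m$ is marked and $m\ge K$, and $1/2$ otherwise.

By (S1), the offsets of R1 lie outside $\mathcal O$, so the cases do not overlap. Offset $0$ is never used.

A transmission of probability $1$ is *forced*. Any other possible transmission is *optional*. An epoch containing a forced transmission is *special*. It is marked or has the form $2^j-2$ or $2^j-6$, so each interval $(m,2m]$ contains a bounded number of special epochs. This gives the following fact, with a constant independent of $K$.

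**(F)** The special epochs of a packet meet only $O(\log T)$ of any $T\ge2$ consecutive frames.

A packet in lane $0$ is a *member*. A member born in frame $t$ has epoch $f-t$ in frame $f$. Its *class* is $t\bmod4$.

**Lemma 1.** *A member transmits in lanes of $\mathcal O$ only under R2 and R3. For a packet in lane $x\in\mathcal O\setminus\{0\}$, the transmissions under R1–R3 that fall in $\mathcal O$ are exactly those in the lanes $\Lambda(x)$ during its first epoch.*

*Proof:* Each offset in R1–R3 has the form $y-x'$ with distinct $y,x'\in\mathcal O$. Here $x'\ne0$ in R1, and $x'=0$ in R2 and R3. By (S1), the offset leads from lane $x$ into $\mathcal O$ exactly when $x=x'$. A member's noise lies outside $\mathcal O$ by definition. ∎

### B. Operation of the gates

The *coordinator* of a frame is the packet born in lane $r_5$ of the preceding frame, if there is one. A state at a frame boundary is *clean* if it contains only members and possibly a coordinator. A frame is *regular* if

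- no success occurs outside $\mathcal O$; and
- of the packets present at its start, only members and the coordinator transmit in $\mathcal O$.

Gates $1$ and $4$ are *open* when no member is due to signal in $s_1$ and $s_4$, respectively. Gates $2$ and $3$ are open when some member has epoch $4$. A gate that is not open is *shut*.

**Lemma 2.** *Consider a regular frame with a coordinator.*

*(i) Suppose some gate is open and is requested by exactly one member. At the first such gate, that member succeeds, and we say it is admitted. No other member succeeds. The admitted node holds the next coordinator, and the old coordinator's node holds a new member.*

*(ii) Otherwise no member succeeds, lane $0$ is idle, and the same node holds the next coordinator.*

*In a regular frame without a coordinator, the first success, if any, is by a member in some $s_i$ or $x_i$. The frame then continues as if a coordinator had succeeded there. In all cases, a regular frame takes a clean state to a clean state.*

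*Proof:* Let $u$ be the coordinator's node. We show by induction that $u$ succeeds in $r_1,\dots,r_4$, and that at most one other node has succeeded by each of these slots. If there is such a node, its current packet was born in some $x_j$ and has failed in $h_j$.

At gate $i$, node $u$ transmits in $s_i$. Hence no member succeeds there, and $u$ succeeds exactly when nobody signals. If nobody has yet been admitted, the lists make $u$ transmit in $x_i$ exactly when the gate is shut. A node admitted earlier always transmits in $x_i$. So a member succeeds in $x_i$ precisely under the condition in (i).

If $u$ succeeds in $x_i$, or nobody does, then $u$ is alone in $h_i$ and in $r_i$. If another node succeeds in $x_i$, that node collides with $u$ in $h_i$, and $u$ is alone in $r_i$. This completes the induction.

If nobody was admitted, $u$ next succeeds in $h_5$ and $r_5$. Otherwise the two nodes collide in $h_5$, the admitted node succeeds in $r_5$, and $u$ succeeds in lane $0$.

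Without a coordinator, only members transmit in $\mathcal O$ before the first success. The packet born at that success has the same list as if a coordinator had succeeded. ∎

## V. Analysis of Steady-State Delay

A *train* of length $n$ consists of members born in frames $t,t+4,\dots,t+4(n-1)$. Number them $0,\dots,n-1$. Let $i$ be the least integer with $2^i>8n$, and put
$$W(n)=2^i-6,\qquad\text{so that}\qquad 8n<W(n)<16n.$$

**Lemma 3.** *Suppose the frames are regular and have coordinators. Suppose that, while a train of length $n$ waits, no other member of its class is present and none of its members is admitted at gates 2–4. Then each of its members is admitted at gate 1 in epoch $W(n)$.*

*Proof:* Signals and requests at gate 1 occur only in epochs congruent to $2$ modulo $4$. In the frames where the train uses this gate, other classes therefore do not.

Let $4\le j<i$. Since $2^j\le8n$, member $2^{j-3}-1$ exists. It has epoch $2^{j-1}-2$ when member $0$ has epoch $2^j-6$, so it shuts the gate. When any later member has epoch $2^j-6$, its predecessor has epoch $2^j-2$ and shuts the gate. By induction over frames, nobody is admitted before epoch $W(n)$.

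Now let a member have epoch $2^i-6$, with its predecessors already admitted. Its successors have smaller epochs, all at least
$$2^i-6-4(n-1)>2^{i-1}-2.$$
None of them signals or requests at gate 1, so the member is admitted. ∎

The argument for each frame uses only members born before that frame. It therefore applies, frame by frame, to a train that is still being formed.

**Lemma 4.** *Suppose the epochs of $n\ge1$ members are at most $16n$ and form at most two arithmetic progressions of difference $4$. Then one of these epochs is marked. If $n\ge K$, at least three are both marked and at least $K$.*

*Proof:* Put $G=G(16n)\le\max(4,n/16)$. For $m\le16n$, the number $G(m)$ divides $G$. So $m$ is marked whenever $m\bmod G<4$, and any $G/4$ consecutive terms of a progression include a marked one.

The longer progression has at least $\lceil n/2\rceil\ge G/4$ terms. If $n\ge K$, deleting its terms below $K$ leaves at least $n/2-K/4\ge n/4\ge3G/4$ consecutive terms. ∎

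A state is *locked* if, for some choice of time origin, it is clean, it has a coordinator, and its $N-1$ members form a train whose last member has just been born. The *locking time* is the first time at which the state is locked.

**Lemma 5.** *Let $N>K$. From a locked state, whatever the optional transmissions, the state is locked again after $W(N-1)$ frames. All delays are less than $16MN$, and $S\ge5/M$. Almost surely, the nodes have equal long-run throughput.*

*Proof:* Put $n=N-1$. We show by induction that the frames are regular, that each old member is admitted at gate 1 in epoch $W(n)$, and that there is no other admission. By Lemma 2, the new members then form a train whose class differs from the old class by $2$.

Assume this up to some frame. Lemma 4 applies to the members present, so gate 4 is shut and at least three members send forced noise. Until a success occurs outside $\mathcal O$, the frame follows Lemma 2 and at most one of these members leaves. Every slot outside $\mathcal O$ is therefore a collision, and the frame is regular.

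Gates 2 and 3 open only four frames after the birth of a member. In such a frame, either the next old member is admitted at gate 1, or all epochs are divisible by $4$ and nobody requests these gates. Lemma 3 completes the induction.

Members have delay less than $MW(n)<16MN$, and other packets have delay less than $M$. Every frame has successes in $r_1,\dots,r_5$.

In one period, the coordinator's node takes position $0$ of the train, and the node in position $n-1$ takes over as coordinator. Every other node moves back one position. Thus each node plays each role once in $N$ periods. Successive blocks of $N$ periods are independent and identically distributed, so the strong law gives equal throughputs. ∎

## VI. Convergence and Throughput Stability

A *strategy* prescribes the optional transmissions slot by slot. It may order transmissions that have probability $1/2$, and it suppresses every optional transmission that it does not order. Every optional probability is at most $1/2$. The network therefore follows a given strategy for $L$ slots with probability at least $2^{-NL}$. Strategies are only a device of the proof.

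Two adults in lane $y$ can *close* every lane outside $y+\mathcal O$. Whenever exactly one transmission is forced in such a lane, we order one of the two adults, other than the transmitter, to collide with it.

We first let $M$ slots pass. From then on, each lane holds at most one packet that is not an adult.

### A. Gathering the packets in one lane

**Lemma 6.** *From any state, a strategy of $O(N^2\log2N)$ slots puts all but at most $4M$ packets in one lane.*

*Proof:* Call a lane *heavy* if it holds at least two adults. If at most one lane is heavy, we are done. Otherwise let $Z$ be the intersection of the sets $y+\mathcal O$ over the heavy lanes $y$. By (S2), $|Z|\le1$.

We first describe how to move nodes, one at a time, into a lane $z$ while all other lanes are closed. For a node in lane $y\ne z$, choose a lane
$$w\notin(y+\mathcal O)\cup(z-\mathcal O).$$
Wait until its packet is an adult and a slot of lane $w$ has no forced transmission. Order the node to transmit there alone. Then do the same from $w$ to $z$. If a forced transmission takes the node into $z$ earlier, its move is complete.

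A packet in lane $z$ never transmits in $z$, so it stays there. At most $3N$ packets therefore exist during the whole procedure. By (F), each wait takes $O(N\log2N)$ frames.

*Case $Z=\emptyset$.* By (S2), some two or three heavy lanes already have an empty intersection. Two adults from each of them can close all lanes. Keep these adults in place and move all other nodes into any one lane. At most six packets remain outside it.

*Case $Z=\{z\}$.* Consider the heavy lanes $y$ with $z\in y+\mathcal O$. By (S2), as long as there are two of them, every lane except $z$ can be closed. Move nodes into $z$, and stop as soon as fewer than two such lanes remain. This happens at the latest when all nodes have moved.

At that time, set aside the packets that were not adults at the start, those that are not adults now, and the packet being moved. There are at most $2M+1$ of them. Every other packet is an adult that either lies in $z$ or was already an adult at the start.

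A lane $y$ with $z\notin y+\mathcal O$ holds at most one of these adults, because it was not heavy at the start. Of the remaining lanes, at most one is now heavy. Hence all but $3M+1$ packets lie in one lane. ∎

### B. Reaching a locked state

**Lemma 7.** *There are absolute constants $N_1$ and $K_1$ with the following property. If $N\ge N_1$, $K\ge K_1$, and all but $4M$ packets lie in one lane, then a strategy of bounded length reaches a clean state.*

*Proof:* Choose the origin so that this lane is $0$. Call the packets now outside it *strangers*. By (F), there is a constant $T_1$, independent of $K$, such that the next $T_1$ full frames contain $28M$ consecutive frames in which no stranger has a forced transmission.

The strategy will last fewer than $200T_1$ frames. Put $K_1=200T_1$ and $N_1=5M+4000T_1$. Throughout, use two adult members to close the lanes outside $\mathcal O$. At most $20$ packets then succeed per frame, so two adult members always remain. Every new packet lies in $\mathcal O$ and is too young to send forced noise.

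Wait for the stretch of $28M$ frames. At each frame boundary, a new packet is a member, or is the coordinator, or has exhausted its list. In the last case call it *stalled*. By Lemma 1, a stalled packet has no further forced transmission in $\mathcal O$. So the frames of the stretch are regular.

Lane $v$ is idle in each of these frames. Lane $0$ is idle at least once in any seven of them. Indeed, a member born through an admission in frame $f$ shuts gate 1 in frame $f+6$, and requests at the other gates are suppressed. Transmissions that we order in these idle slots do not affect the gates.

By (S2), each stranger has an optional noise transmission in at least one of the lanes $0$ and $v$. Order the strangers, one at a time, into such idle slots. Each takes at most seven frames, so all have succeeded by the end of the stretch. Later frames are therefore regular as well.

At most $20(T_1+1)$ packets are now stalled. Wait one frame, so that all of them are adults. By (S3), each can then be ordered into an idle slot of lane $0$, within seven frames. The resulting state is clean. ∎

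**Lemma 8.** *If $N\ge N_1$, a strategy of $O(N\log N)$ frames leads from any clean state to a locked state. Every node succeeds on the way.*

*Proof:* Close the lanes outside $\mathcal O$, so that all frames are regular. We use two steps.

*Step 1: obtain a new member.* Whenever no member has a special epoch and some member has epoch congruent to $3$ modulo $4$, order one such member to request gate 4. This produces a new member if there is a coordinator, and produces a coordinator otherwise.

Until a member is born, the set of members does not grow. By (F), eight consecutive frames without special epochs of members then occur within $O(N\log N)$ frames. These frames allow two such orders. So a member is born in some frame $t$, and there is a coordinator from then on. The member admitted in frame $t$ had epoch congruent to $2$ or $3$ modulo $4$.

*Step 2: collect all members in class $t$.* In each of the frames $t+4,t+8,\dots$, order one member of another class to request gate 2. Stop at the end of the first of the frames $t,t+4,\dots$ after which no other class remains.

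Gate 2 is opened each time by the member born four frames earlier. So a member of another class is admitted, at gate 1 or 2, and a member of class $t$ is born. Members of class $t$ can leave only through gate 1, in frames $t+2,t+6,\dots$. From frame $t+6$ on, the member born six frames earlier shuts that gate. The step therefore ends within $O(N)$ frames.

Now perform both steps again, and let $t'$ be the frame in which the second Step 1 ends. The member admitted in that frame had class $t$ and an epoch not divisible by $4$. Hence $t'\not\equiv t\pmod4$, and the new member is alone in its class. Nobody leaves class $t'$ in frame $t'+2$, so Step 2 produces a single train of $N-1$ new members. The state is locked, and all its packets were born during the strategy. ∎

### C. Small networks

**Lemma 9.** *There is an absolute constant $K_2$ such that, if $N<N_1$ and $K\ge K_2$, a strategy of bounded length makes any given node $u$ succeed.*

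*Proof:* Wait until $u$ has succeeded or its packet is an adult. In the latter case, take its lane to be $0$. Order $u$ to collide with every lone transmission of another node outside $\mathcal O$.

Until $u$ succeeds, all new packets lie in $\mathcal O$. While their epochs are below $K$, their forced transmissions lie in $\mathcal O+\mathcal O-\mathcal O$, and so miss lane $1800$.

Fewer than $N_1$ packets were present at the start. By (F), within a constant number $T_2$ of frames there is a slot of lane $1800$ in which none of them is forced to transmit. Order $u$ to transmit there, and take $K_2=T_2+2$. ∎

### D. Proof of Theorem 1

Let $K$ be a multiple of $4$ that is at least $\max(64,N_1,K_1,K_2)$. By Lemmas 6–9, there is $L=O(N^2\log2N)$ such that, from every state, a given node succeeds within $L$ slots with probability at least $2^{-NL}$. For $N>K$, the same bound holds for reaching a locked state.

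Put $T_N=L2^{NL}$. Since $(1-2^{-NL})^{2^{NL}}\le1/2$, the Markov property gives (a). It also bounds the mean locking time by $T_N$. Lemma 5 then gives (c), because $16M=43200$.

For $N>K$, Lemma 5 gives $S\ge5/M$. For each of the finitely many $N\le K$, part (a) and the martingale strong law give $S\ge1/(2T_N)$. This proves (b). ∎

## VII. The Unavoidable Cost

*Proof of Theorem 3:* We show that packets with long delays can be born in at most about half of the slots.

Fix $\delta>0$ and an integer $k\ge\delta^{-2}$. Call $\xi$ *exceptional* if it has fewer than $k$ elements in $[1,\ell]$ and some element above $\ell$. The probability of this tends to zero as $\ell\to\infty$. Choose $\ell$ so that it is at most $\delta$.

Draw an independent set $\xi_u$ for every integer $u$. If a packet is born in slot $u\ge1$, it uses $\xi_u$. Let $\xi'_u$ consist of the first $k$ elements of $\xi_u\cap[1,\ell]$ if there are that many, and let it be empty otherwise. Put
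$$Y_t=\frac1k\sum_{d=1}^{\ell}\mathbf 1\{d\in\xi'_{t-d}\}.$$
The summands are independent, so $E[Y_t]\le1$ and $\operatorname{Var}Y_t\le1/k$. The sequence $(Y_t)$ is stationary and has finite range of dependence. Hence, almost surely,
$$\sum_{t=1}^T(Y_t-1)^+\le\delta T+o(T).\tag{1}$$

Let $d_j$ be the number of slots of $[1,T]$ that packet $j$ spends in the network after its birth, including the slot of its success. Then $\sum_jd_j=NT$. Call packet $j$ *long* if $d_j>\ell$.

Let $B$ count the long packets born in slots $u\ge1$ with $\xi'_u\ne\emptyset$. Let $\mathcal C$ be the set of collision slots in $[1,T]$. Each packet counted by $B$ makes its first $k$ transmissions in $\mathcal C$. By (1),
$$B\le\sum_{t\in\mathcal C}Y_t\le|\mathcal C|+\delta T+o(T).$$
Each such packet is also born in a successful slot, so $B\le T-|\mathcal C|$. Adding the two bounds gives $2B\le(1+\delta)T+o(T)$.

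Any other long packet is initial, or has an exceptional set, or has $\xi\subset[1,\ell]$ and so never succeeds. There are at most $2N+\delta T+o(T)$ of these. In total, at most $(1+3\delta)T/2+o(T)$ packets are long.

The packets that are not long contribute at most $\ell(T+N)$ to $\sum_jd_j$. The ages of packet $j$ sum to at least $d_j^2/2$. For $N>\ell$, the Cauchy–Schwarz inequality over the long packets gives
$$A\ge\liminf_{T\to\infty}\frac{\big((N-\ell)T-\ell N\big)^2}{NT\big((1+3\delta)T+o(T)\big)}=\frac{(N-\ell)^2}{(1+3\delta)N}.$$
Take $\delta$ small and then $N$ large. Finally, if all ages are eventually at most $D$, then $A\le(D+1)/2$. ∎

## VIII. Conclusions

On the saturated collision channel, a rule with no clock, no knowledge of $N$ and no memory between packets can combine stable throughput with light-tailed delay. For large $N$, the best steady-state delay bound for such rules lies between $(2-o(1))N$ and $43200N$. Their cost relative to centralized scheduling is therefore a constant factor, and that factor is at least two.

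The rule is not practical as it stands. Its constants are large, a waiting node transmits in about half of all slots, and the analysis assumes an error-free channel. The optimal constant remains open. So does the existence of a rule that locks in polynomial time from every initial state.

## Appendix: Proof of Theorem 2

We may assume that $N$ is large. Consider the first $T=\lceil(200N\ln N)^2\rceil$ frames. Call the members born in even frames the *pool*, and those born in odd frames the *queue*. Initially, all $N$ packets are in the pool.

A *fault* is a success outside $\mathcal O$, or an admission at gate 2 or 3 in an even frame. Before the first fault, all frames are regular and all states at frame boundaries are clean.

### A. Evolution before the first fault

We show by induction over frames that the queue is a succession of trains of nondecreasing lengths, each served as in Lemma 3. Lemma 4 then keeps gate 4 shut whenever the queue is nonempty.

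While the pool has two or more initial packets, their forced transmissions coincide. So the first coordinator arises from an optional request, and the pool cannot pass gate 1. In even frames, only queue members request gate 4, and it is then shut. Thus no member is born in an even frame until the pool has size one. A lone pool member may pass gate 1, in which case another pool member replaces it.

In odd frames, pool members have odd epochs. They neither affect gate 1 nor open gates 2 and 3. The queue therefore starts through gate 4, with one member.

After that, gates 2 and 3 open in an odd frame only four frames after a birth in the queue. If the preceding train still has a member, that member is admitted at gate 1. Otherwise, all epochs in the queue are divisible by $4$, and only the pool makes requests. Call such a frame an *opening*.

An admission at an opening lengthens the current train by one. The first opening without an admission completes the train. Consecutive trains have different classes, and each train leaves before the next one starts to leave, since $W(n)>4n$. So Lemma 3 applies, which completes the induction.

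Once the queue is nonempty, every $16N$ consecutive frames contain an opening. When the last pool member is admitted at an opening, the state is locked.

### B. Probability of a fault

In frame 1, a first success requires a lone request at gate 2, 3 or 4. This has probability at most $3N2^{-N}$. In every later slot outside $\mathcal O$, at least $N-3$ adult members transmit independently, each with probability at least $1/2$. A success in that slot has probability at most $N2^{3-N}$.

Gates 2 and 3 open in an even frame only if a pool member has epoch $4$. In frame $4$ nobody requests them. Indeed, all epochs equal $4$, since gate 4 has been shut until then. In any later such frame, the pool has size one. The queue then has $N-2$ members, all with odd epochs at most $16N$. Each of them requests each of the two gates with probability at least $(16N+3)^{-1/2}$, so a lone request has probability $e^{-\Omega(\sqrt N)}$.

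By the union bound, a fault within $T$ frames has probability $e^{-\Omega(\sqrt N)}$.

### B′. Time to empty the pool

There are $\Omega(N^2)$ unmarked integers $f\equiv1\pmod4$ in $[N^2,2N^2]$. If the queue is empty in such a frame $f$, gate 4 is open. Since $Nq_f\in[1/2,1]$, the gate has a lone request with probability bounded below. Two such events suffice to create a coordinator and a queue. The probability that there is neither a fault nor a queue by frame $2N^2$ is therefore $e^{-\Omega(N^2)}$.

Consider an opening $f\in(2N^2,T]$ at which the pool has size $k$. If $k\ge2$, gate 3 shows that an admission has probability at least
$$kq_f(1-q_f)^{k-1}\ge\frac{k}{3\sqrt T}.$$
If $k=1$, gate 2 gives the same bound.

Count the pool as empty after a fault. Each opening then multiplies its expected size by at most $1-1/(3\sqrt T)$. If the queue has started by frame $2N^2$ and no fault occurs, there are at least $T/(32N)$ openings in $(2N^2,T]$. After that many openings, the expected pool size is at most
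$$N\exp\big(-\sqrt T/(96N)\big)\le1/N.$$
By Markov's inequality and the preceding estimates, the network locks within $MT=O(N^2\log^2N)$ slots with probability $1-O(1/N)$. ∎
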